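\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,enumerate}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
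\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[An upper bound theorem for irreducible infeasible subsystems]{An upper bound theorem for irreducible infeasible subsystems of semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An infeasible system of $k$ linear inequalities with a $d$-dimensional alternative polyhedron has at most as many irreducible infeasible subsystems as the cyclic polytope $C(k,d)$ has facets. This rests on the theorem of Gleeson and Ryan, which fails for block semidefinite systems. We ask how many irreducible infeasible subsystems a block system can have.

We show that the number of facets has to be replaced by the largest face number of $C(k,d)$, where $d$ is now the dimension of the alternative spectrahedron. This bound is asymptotically tight, and it is exact if one further block is kept in all subsystems. The proof is based on an LYM inequality for arbitrary polytopes, which contains both Sperner's theorem and McMullen's Upper Bound Theorem. In particular, no antichain of faces of a $d$-polytope with $k$ vertices is larger than the largest face number of $C(k,d)$.
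\end{abstract}

\maketitle

\section{Introduction}

The infeasibility of a linear inequality system is usually explained by an \emph{irreducible infeasible subsystem} (IIS), that is, an inclusion-minimal set of inequalities without a common solution; see the book~\cite{Chi}. Gleeson and Ryan~\cite{GR} identified the IISs with the vertices of the alternative polyhedron, so their combinatorics is that of vertex-facet incidences~\cite{APT}. In particular, McMullen's Upper Bound Theorem~\cite{McM} tells us how many there can be. Let $c_j(k,d)$ be the number of faces with $j$ vertices of the cyclic $d$-polytope with $k$ vertices. Then $k$ inequalities with a $d$-dimensional alternative polyhedron have at most $c_d(k,d)$ IISs, and this number occurs.

Kellner, Pfetsch and Theobald~\cite{KPT} introduced IISs of block semidefinite systems. They proved that every IIS is the block support of an extreme point of the alternative spectrahedron, and that the converse is false. They also gave a criterion for this spectrahedron to be a single point, a topic continued in~\cite{HMPT}. In that case there is exactly one IIS. From dimension two on, however, a spectrahedron can have infinitely many extreme points, and their theorem gives no bound.

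This leads to the following question, which to our knowledge has not been considered: How many IISs can a system with $k$ blocks have if its alternative spectrahedron has dimension~$d$? The same can be asked if an additional \emph{base block} is part of every subsystem. This is the situation of conflict analysis in branch-and-bound (see, e.g.,~\cite{Ach}), where the root relaxation is kept and only the constraints added later may be dropped. We then speak of \emph{conflicts}.

In Section~\ref{sec:trace}, we attach to each block system a polytope of dimension at most $d$ with at most $k$ vertices. The IISs of a linear system correspond to facets of this polytope, whereas the conflicts of a block system can form an arbitrary antichain of faces. So the question becomes one about the largest antichain in the face lattice of a polytope. The Upper Bound Theorem does not settle it, because an antichain can be larger than every face number of its polytope (Example~\ref{ex:notsperner}). In Section~\ref{sec:antichains}, we prove that every antichain $\A$ of proper faces of a $d$-polytope with at most $k$ vertices nevertheless satisfies
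\[
\sum_{F\in\A}\frac{1}{c_{\dim F+1}(k,d)}\le 1,
\]
and we determine the cases of equality, see Theorem~\ref{thm:lym}. For a simplex, this is the inequality of Lubell, Yamamoto and Meshalkin (LYM), which implies Sperner's theorem; see~\cite{Eng}. For faces of a single dimension, it is the Upper Bound Theorem.

The closest earlier results we know of are Kalai's generalized upper bound theorem~\cite{Kal91} and Bj\"orner's comparison theorem~\cite{Bjo}. Both relate face numbers of different dimensions in simplicial polytopes by comparison with a cyclic polytope. We follow Kalai in using algebraic shifting for this purpose, and one of our lemmas is a strict form of a lemma of Bj\"orner. The new step is Theorem~\ref{thm:shadow}, a sharp proportional bound for the shadow of an arbitrary family of faces.

Section~\ref{sec:count} returns to semidefinite systems. The maximal number of conflicts is exactly
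\[
U(k,d)\define\max_{0\le j\le d}c_j(k,d),
\]
and it is attained by $k$ linear inequalities together with one matrix inequality of order at most $k$ (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). Without a base block, the maximal number of IISs lies between $U(k-1,d)$ and $U(k,d)$. It is exactly $U(k,d)$ if $d$ is taken to be the dimension of the attached polytope. For large $k$, these numbers exceed the linear bound by a factor of order $2^{d/2}/\sqrt d$. Some remaining questions are collected in Section~\ref{sec:open}.

\section{Block Systems and Their Trace Polytopes}
\label{sec:trace}

Let $\sym^n$ denote the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\tr(AB)$ and identity matrix $\id$. We write $[a,b]$ for the set of integers $i$ with $a\le i\le b$, we put $[n]\define[1,n]$, and $\binom Ns$ is the family of $s$-element subsets of $N$. A face of a polytope $Q$ is \emph{proper} if it is different from $Q$. The empty set is a proper face of dimension $-1$. An \emph{antichain} is a family of sets none of which contains another.

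We consider a system
\[
\Sigma:\quad A(y)\define A_0-\sum_{i=1}^m y_iA_i\succeq0,
\]
where $A_0,\dots,A_m\in\sym^n$ are block-diagonal with respect to a partition $B_0,B_1,\dots,B_k$ of $[n]$. Only the \emph{base block} $B_0$ may be empty. A set $I\subseteq[0,k]$ determines the subsystem formed by the blocks $A(y)_{B_i}$, $i\in I$. We call $I$ \emph{feasible} if for each $\varepsilon>0$ some $y$ satisfies $A(y)_{B_i}+\varepsilon\id\succeq0$ for all $i\in I$, and \emph{infeasible} otherwise. These notions are called weakly feasible and weakly infeasible in~\cite{KPT}.

\begin{definition}
An \emph{IIS} of $\Sigma$ is an inclusion-minimal infeasible subset of $[0,k]$. A \emph{conflict} is an inclusion-minimal set $I\subseteq[k]$ such that $I\cup\{0\}$ is infeasible.
\end{definition}

If $B_0=\emptyset$, the conflicts are the IISs in the sense of~\cite{KPT}. In general, deleting $0$ from an IIS that contains it gives a conflict.

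\begin{assumption}\label{ass}
The whole system is infeasible, and the base block alone is feasible.
\end{assumption}

The \emph{alternative spectrahedron} of $\Sigma$ is
\[
S(\Sigma)\define\{X\succeq0 \text{ block-diagonal}: A_0\bullet X=-1,\ A_i\bullet X=0\text{ for } i\in[m]\}.
\]
We use the following theorem of the alternative, which is \cite[Proposition~2.1]{KPT} applied to a subsystem.

\begin{proposition}\label{prop:alt}
A set $I\subseteq[0,k]$ is infeasible if and only if there is an $X\in S(\Sigma)$ with $X_{B_i}=0$ for all $i\notin I$.
\end{proposition}

Hence the conflicts are the minimal sets among the \emph{block supports}
\[
\BS(X)\define\{i\in[k]:X_{B_i}\ne0\},\qquad X\in S(\Sigma).
\]
These sets are nonempty by Assumption~\ref{ass}. Since $X\succeq0$, the set $\BS(X)$ is the support of the nonnegative vector
\[
t(X)\define(\tr X_{B_1},\dots,\tr X_{B_k}).
\]
Let $L\subseteq\R^k$ be the linear span of $t(S(\Sigma))$, and let $J$ be the union of all block supports. By convexity, $t(S(\Sigma))$ contains a vector $x^*$ with support $J$. For $i\in J$, define the linear functional $a_i\in L^*$ by $a_i(x)\define x_i/x^*_i$.

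\begin{definition}
The \emph{trace polytope} of $\Sigma$ (with respect to $x^*$) is $Q(\Sigma)\define\conv\{a_i:i\in J\}$. Its dimension $d(\Sigma)$ is the \emph{trace dimension} of $\Sigma$.
\end{definition}

\begin{lemma}\label{lem:trace}
We have $d(\Sigma)=\dim L-1\le\min\{\dim S(\Sigma),\,k-1\}$. As $I$ ranges over the conflicts, the sets
\[
F_I\define\conv\{a_i:i\in J\setminus I\}
\]
are distinct proper faces of $Q(\Sigma)$, and they form an antichain.
\end{lemma}

\begin{proof}
The coordinates outside $J$ vanish on $L$, so the $a_i$ span $L^*$. They lie in the affine hyperplane $\{a:a(x^*)=1\}$, and thus $d(\Sigma)=\dim L-1$. Moreover, $\dim L\le k$ and $\dim L\le\dim S(\Sigma)+1$.

Let $I=\BS(X)$ with $X\in S(\Sigma)$. The linear function $a\mapsto a(t(X))$ is nonnegative on $Q(\Sigma)$, and it vanishes at $a_i$ exactly for $i\notin I$. So $F_I$ is a face, and $a_i\in F_I$ if and only if $i\notin I$. The face is proper because $I\ne\emptyset$. For two block supports $I$ and $I'$, it follows that $F_I\subseteq F_{I'}$ if and only if $I'\subseteq I$. This proves the claim.
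\end{proof}

We call $\lambda(I)\define\dim F_I+1$ the \emph{level} of the conflict $I$. It is the rank of the coordinate functionals $x_i$, $i\in[k]\setminus I$, on $L$. In particular, $\lambda(I)=k-\card I$ if these functionals are independent.

\begin{remark}
Suppose that $B_0=\emptyset$ and that all other blocks have order one. By~\cite{GR}, an IIS $I$ is the support of a vertex of the polyhedron $S(\Sigma)$. The only vectors of $L$ supported in $I$ are then the multiples of this vertex. So in the linear case every $F_I$ is a facet.
\end{remark}

For block systems, Lemma~\ref{lem:trace} is the only restriction. To construct examples, note that every nonempty affine space $\mathcal E$ of block-diagonal symmetric matrices with $0\notin\mathcal E$ can be described by one equation $A_0\bullet X=-1$ and homogeneous equations $A_i\bullet X=0$. Thus the positive semidefinite matrices in $\mathcal E$ form the alternative spectrahedron of a block system.

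\begin{proposition}\label{prop:converse}
Let $Q$ be a $d$-polytope with vertices $q_1,\dots,q_k$, and let $\A$ be a nonempty antichain of proper faces. There is a system $\Sigma$ with $\dim S(\Sigma)\le d$ whose conflicts are the sets $\{i:q_i\notin F\}$, $F\in\A$.
\end{proposition}

\begin{proof}
The vectors $(\ell(q_1),\dots,\ell(q_k))$, where $\ell$ is an affine function with $\sum_i\ell(q_i)=1$, form an affine space $E$ of dimension $d$. For $F\in\A$, choose a nonnegative $x^F\in E$ with support $\{i:q_i\notin F\}$. Describe $P\define\conv\{x^F:F\in\A\}$ inside $E$ by affine inequalities $h_1\ge0,\dots,h_N\ge0$. Consider the matrices
\[
\diag(h_1(x),\dots,h_N(x),x_1,\dots,x_k),\qquad x\in E,
\]
where the first $N$ entries form the base block and the others are blocks of order one. Such a matrix is positive semidefinite exactly for $x\in P$. The supports of the points of $P$ are the nonempty unions of supports of the $x^F$. Since $\A$ is an antichain, the minimal ones are the supports of the $x^F$ themselves.
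\end{proof}

\section{Antichains of Faces}
\label{sec:antichains}

For $0\le d<k$, let $\C(k,d)$ be the family of sets $\{i\in[k]:p(i)=0\}$, where $p\neq0$ is a real polynomial of degree at most $d$ that is nonnegative on $[k]$. This is the boundary complex of the cyclic polytope $C(k,d)=\conv\{(i,i^2,\dots,i^d):i\in[k]\}$. It is a simplicial complex whose maximal sets all have $d$ elements. Let $c_j=c_j(k,d)$ be the number of its $j$-element sets. By definition, $c_j(k,d)$ is nondecreasing in $d$. For $d\ge2$ and $k\ge d+2$, one has
\begin{equation}\label{eq:cyclic}
c_j=\sum_{r=0}^{\floor{d/2}}g_r\sum_{i=r}^{d-r}\binom{d-i}{d-j},
\qquad\text{where } g_r\define\binom{k-d-2+r}{r};
\end{equation}
see \cite[Chapter~8]{Zie} or~\cite{Bjo}. This section is devoted to the following result.

\begin{theorem}\label{thm:lym}
Let $Q$ be a $d$-polytope with at most $k$ vertices, and let $\A$ be an antichain of proper faces of $Q$. Then
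\[
\sum_{F\in\A}\frac{1}{c_{\dim F+1}(k,d)}\le1.
\]
Equality holds if and only if, for some $j$, the family $\A$ consists of $c_j(k,d)$ faces of dimension $j-1$. In particular, $\card\A\le U(k,d)$.
\end{theorem}

The numbers $c_j$ cannot be replaced by the face numbers of $Q$ itself, as a standard connected sum construction shows (compare \cite[Section~8.6]{Zie}).

\begin{example}\label{ex:notsperner}
Up to terms of order $\ell$, the polytope $C=C(\ell,4)$ has $\ell^2/2$ edges, $\ell^2$ triangles and $\ell^2/2$ facets. Let $C'$ be its polar with one vertex cut off. After a projective transformation, we can glue $C'$ to $C$ along a tetrahedron. The resulting $4$-polytope has at most $\frac32\ell^2+O(\ell)$ faces of each dimension. But the triangles of $C$ and the edges of $C'$ outside the common tetrahedron form an antichain of size $2\ell^2+O(\ell)$.
\end{example}

We will deduce Theorem~\ref{thm:lym} from a statement about two consecutive dimensions. Proper faces of simplicial polytopes are identified with their vertex sets. The \emph{shadow} $\partial\F$ of a family $\F$ of $j$-element sets consists of the $(j-1)$-element sets contained in a member of $\F$.

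\begin{theorem}\label{thm:shadow}
Let $Q$ be a simplicial $d$-polytope with at most $k$ vertices, where $d\ge2$. Let $j\in[d]$, and let $\F$ be a nonempty family of faces of $Q$ with $j$ vertices. Then
\[
\frac{\card\F}{c_j(k,d)}\le\frac{\card{\partial\F}}{c_{j-1}(k,d)}.
\]
If equality holds, then $\F$ contains all faces of $Q$ with $j$ vertices.
\end{theorem}

A simplicial complex $\Gamma\subseteq2^{[k]}$ is \emph{shifted} if replacing an element of a set $G\in\Gamma$ by a smaller element of $[k]\setminus G$ always gives a set of $\Gamma$. Let $\Delta(k,d)$ consist of all subsets of the sets $H\in\binom{[k]}d$ that satisfy
\begin{equation}\label{eq:admissible}
x\in[k]\setminus H\quad\Longrightarrow\quad[x+1,\,d+2-x]\subseteq H.
\end{equation}

\begin{theorem}[Kalai~\cite{Kal91,Kal02}]\label{thm:kalai}
Let $K$ be a subcomplex of the boundary complex of a simplicial $d$-polytope with at most $k$ vertices. Then there is a shifted simplicial complex $\Gamma\subseteq\Delta(k,d)$ with the same number of faces as $K$ in each dimension.
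\end{theorem}

One takes for $\Gamma$ the symmetric algebraic shifting of $K$ in characteristic zero. This operation preserves face numbers and inclusions. It maps the whole boundary complex into $\Delta(k,d)$ because of the hard Lefschetz property established by Stanley~\cite{Sta}. See also \cite[Section~3]{BN} and \cite[Section~4]{Mur}.

For the next three lemmas, assume $1\le j<d$ and $k\ge d+2$. We divide the subsets of $[k]$ into cells that correspond to the terms of~\eqref{eq:cyclic}. For $0\le r\le i\le l\le d$, let
\[
\Lambda_l(r,i)\define\Big\{V\cup[d+2-i,\,d+1-r]\cup W\ :\ V\in\tbinom{[d-i]}{l-i},\ W\in\tbinom{[d+3-r,\,k]}{r}\Big\}.
\]
This is a nonempty family of $l$-element sets, and
\begin{equation}\label{eq:cellsize}
\card{\Lambda_l(r,i)}=g_r\binom{d-i}{d-l}.
\end{equation}

\begin{lemma}\label{lem:cells}
For fixed $l\in[0,d]$, the cells $\Lambda_l(r,i)$ partition $\binom{[k]}l$. If $\Lambda_l(r,i)$ meets $\Delta(k,d)$, then $i\le d-r$.
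\end{lemma}

\begin{proof}
Let $G\in\binom{[k]}l$. List the elements of $[k]\setminus G$ in increasing order, and let $x<x'$ be those in positions $d-l+1$ and $d-l+2$. They exist since $k\ge d+2$, and they satisfy $d-l+1\le x<x'\le d+2$. We have $G\in\Lambda_l(r,i)$ if and only if $x=d+1-i$ and $x'=d+2-r$. This proves the first claim.

Now let $G\subseteq H$, where $H\in\binom{[k]}d$ satisfies~\eqref{eq:admissible}, and let $z<z'$ be the two smallest elements of $[k]\setminus H$. Since $\card{H\setminus G}=d-l$, we have $z\le x$ and $z'\le x'$. Condition~\eqref{eq:admissible} gives $z'\ge d+3-z$. Therefore $d+3\le x+x'=2d+3-i-r$.
\end{proof}

Given a shifted complex $\Gamma\subseteq 2^{[k]}$, we denote its density in a cell by
\[
\rho_l(r,i)\define\frac{\card{\Gamma\cap\Lambda_l(r,i)}}{\card{\Lambda_l(r,i)}}.
\]

\begin{lemma}\label{lem:density}
Let $\Gamma$ be shifted and $0\le r\le i\le j$.
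\begin{enumerate}[(a)]
\item If $i<j$, then $\rho_j(r,i)\le\rho_{j-1}(r,i)$.
\item If $r<i$, then $\rho_j(r,i)\le\rho_j(r,i-1)$.
\item If $r>0$, then $\rho_j(r,i)\le\rho_j(r-1,i)$.
\item If $\Gamma$ contains a $j$-element set and $\rho_j(0,0)=\rho_{j-1}(0,0)$, then $\rho_j(0,0)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), (b) and (c), we construct random sets $G$ and $G'$, uniformly distributed in the cells on the left and on the right, such that $G\in\Gamma$ implies $G'\in\Gamma$. For~(a), we obtain $G'$ from $G$ by deleting a uniformly chosen element of the part $V$.

For the other two, we use the following observation. Let $T$ be a uniformly chosen $(s+1)$-element subset of $N\cup\{z\}$, where $z\notin N$. Put $v=z$ if $z\in T$, and choose $v\in T$ uniformly otherwise. By symmetry, $T\setminus\{v\}$ is uniformly distributed in $\binom Ns$.

For (b), choose $G'\in\Lambda_j(r,i-1)$ uniformly. Apply the observation to its part $V\subseteq[d+1-i]$ with $z=d+1-i$. Then $G\define(G'\setminus\{v\})\cup\{d+2-i\}$ is uniform in $\Lambda_j(r,i)$. For~(c), choose $G\in\Lambda_j(r,i)$ uniformly, and apply the observation to its part $W$ with $z=d+3-r$. Then $G'\define(G\setminus\{v\})\cup\{d+2-r\}$ is uniform in $\Lambda_j(r-1,i)$. In both cases, $G'$ arises from $G$ by replacing an element by a smaller one.

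Finally, $\Lambda_j(0,0)=\binom{[d]}j$, and in (d) we have $[j]\in\Gamma$ because $\Gamma$ is shifted. Equality in~(a) means that a set in $\binom{[d]}j$ belongs to $\Gamma$ as soon as one of its $(j-1)$-element subsets does. Starting from $[j]$ and exchanging one element at a time, we obtain $\binom{[d]}j\subseteq\Gamma$.
\end{proof}

Next, we compare the relative sizes of the cells for $l=j$ and $l=j-1$. Put $b\define d-j\ge1$ and $R\define\min\{j,\floor{d/2}\}\ge1$. For $i\in[0,d]$ and $r\in[0,R]$, let
\[
\beta_i\define\frac1{c_j}\binom{d-i}{b}-\frac1{c_{j-1}}\binom{d-i}{b+1},
\qquad
\gamma_r\define\sum_{i=r}^{d-r}\beta_i,
\qquad
\sigma_r\define\sum_{u=0}^r g_u\gamma_u.
\]
Note that $\beta_i=0$ for $i>j$. Without strictness, part~(a) of the next lemma follows from Bj\"orner's \cite[Lemma~3]{Bjo}. We give a direct proof.

\begin{lemma}\label{lem:signs}
\begin{enumerate}[(a)]
\item We have $\sigma_R=0$, and $\sigma_r<0$ for $0\le r<R$.
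\item There is an $i^*\in[j]$ such that $\beta_i<0$ for $i<i^*$, $\beta_{i^*}\ge0$, and $\beta_i>0$ for $i^*<i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $i\in[0,d]$, we have
\begin{equation}\label{eq:psi}
\beta_i=\binom{d-i}{b}\,\psi(i),\qquad\text{where }\psi(x)\define\frac1{c_j}-\frac{j-x}{(b+1)\,c_{j-1}}.
\end{equation}
The function $\psi$ is affine and strictly increasing. Give the point $i$ the weight $\binom{d-i}b$. For $r\le R$, the interval $[r,d-r]$ has positive total weight $\omega_r$. If $\mu_r$ is its weighted mean, then $\gamma_r=\omega_r\,\psi(\mu_r)$.

We claim that $\mu_0<\dots<\mu_R$. Group the points into the sets $\{i,d-i\}$ with $i\le d/2$. Such a group has positive weight exactly for $i\le R$, and its weighted mean is then
\[
\nu_i=\frac d2-\Big(\frac d2-i\Big)\frac{1-\theta_i}{1+\theta_i},
\qquad\text{where }\theta_i\define\binom ib\Big/\binom{d-i}b.
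\]
The numbers $\theta_i\in[0,1]$ are nondecreasing in $i$. Since $b\ge1$, we have $\theta_i<1$ for $i<d/2$. Hence $\nu_0<\dots<\nu_R$. Now $\mu_r$ is a mean of $\nu_r,\dots,\nu_R$, with positive weights that do not depend on $r$. The claim follows.

By~\eqref{eq:cyclic}, $\sigma_R=c_j/c_j-c_{j-1}/c_{j-1}=0$. So the strictly increasing sequence $\psi(\mu_0),\dots,\psi(\mu_R)$ has mean zero with respect to the positive weights $g_r\omega_r$. Each proper initial segment therefore has a negative mean, which is~(a). In particular, $\gamma_0<0$, so some $\beta_i$ is negative. Since $\psi(j)>0$, part~(b) follows from~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
First suppose that $j=d$ or $k=d+1$. Both in $Q$ and in $C(k,d)$, every face with $j-1$ vertices then lies in exactly $N$ faces with $j$ vertices, where $N=2$ or $N=k-j+1$, respectively. Double counting gives $j\card\F\le N\card{\partial\F}$ and $jc_j=Nc_{j-1}$, and hence the inequality. In the case of equality, $\F$ contains every $j$-element face that shares $j-1$ vertices with one of its members. This adjacency relation is connected, both for the facets of a polytope and for the $j$-element faces of a simplex. So $\F$ contains all these faces.

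Now let $j<d$ and $k\ge d+2$. Apply Theorem~\ref{thm:kalai} to the complex generated by $\F$. The resulting shifted complex $\Gamma$ has $\card\F$ sets of size $j$ and $\card{\partial\F}$ sets of size $j-1$. Lemma~\ref{lem:cells}, equation~\eqref{eq:cellsize} and Lemma~\ref{lem:density}(a) yield
\begin{equation}\label{eq:step1}
\frac{\card\F}{c_j}-\frac{\card{\partial\F}}{c_{j-1}}
\le\sum_{r=0}^{R}g_r\sum_{i=r}^{\min\{j,\,d-r\}}\beta_i\,\rho_j(r,i).
\end{equation}
Here, there is no cell of $(j-1)$-element sets with $i=j$, and accordingly the second term of $\beta_j$ is zero.

For $r\in[0,R]$, let $\tau_r\define\rho_j(r,\max\{r,i^*\})$. Lemma~\ref{lem:density}(b) and~(c) show that $\tau_0\ge\dots\ge\tau_R$. Let $r\le i\le j$. If $i<i^*$, then $\beta_i<0$ and $\rho_j(r,i)\ge\tau_r$. If $i\ge i^*$, then $\beta_i\ge0$ and $\rho_j(r,i)\le\tau_r$. In both cases,
\begin{equation}\label{eq:step2}
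\beta_i\,\rho_j(r,i)\le\beta_i\,\tau_r.
\end{equation}
By partial summation and Lemma~\ref{lem:signs}(a), the right-hand side of~\eqref{eq:step1} is thus at most
\begin{equation}\label{eq:step3}
\sum_{r=0}^Rg_r\gamma_r\tau_r=\sum_{r=0}^{R-1}\sigma_r\,(\tau_r-\tau_{r+1})\le0.
\end{equation}
This proves the inequality.

Suppose that equality holds. Then every estimate used above is tight. From~\eqref{eq:step1} and Lemma~\ref{lem:density}(d), we get $\rho_j(0,0)=1$. Since $\beta_0<0$, equality in~\eqref{eq:step2} gives $\tau_0=1$, and equality in~\eqref{eq:step3} gives $\tau_r=1$ for all $r$. Consider a pair $(r,i)$ that occurs in~\eqref{eq:step1}. If $i=i^*$, then $\rho_j(r,i)=\tau_r$ by definition. Otherwise $\beta_i\ne0$, and $\rho_j(r,i)=\tau_r$ by equality in~\eqref{eq:step2}. So all these cells lie in $\Gamma$, and $\card\F=c_j$ by~\eqref{eq:cyclic}. By the Upper Bound Theorem, $Q$ has no further faces with $j$ vertices.
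\end{proof}

It remains to pass to arbitrary polytopes and to carry out the usual summation over the levels of a poset (see~\cite{Eng}).

\begin{proof}[Proof of Theorem~\ref{thm:lym}]
The statement is clear for $d\le1$, for $\A=\emptyset$ and for $\A=\{\emptyset\}$, so we exclude these cases.

Pulling the vertices of $Q$ one after another gives a simplicial $d$-polytope with the same number of vertices; see \cite[Section~5.2]{Gru}. Its boundary complex is isomorphic to a triangulation of the boundary of $Q$ in which every proper face of $Q$ is a union of simplices. For each $F\in\A$, choose such a simplex $T_F\subseteq F$ with $\dim T_F=\dim F$. If $T_F\subseteq T_{F'}$, then the face $F'$ contains a relative interior point of $F$. So $F\subseteq F'$, and therefore $F=F'$. Thus the $T_F$ are distinct and form an antichain, and we may assume that $Q$ is simplicial.

Let $n_j$ be the number of members of $\A$ with $j$ vertices, and let $h\ge1$ be maximal with $n_h>0$. Let $K_j$ be the family of $j$-element faces that are contained in a member of $\A$. Since $\A$ is an antichain, $\card{K_{j-1}}=n_{j-1}+\card{\partial K_j}$. By Theorem~\ref{thm:shadow},
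\[
\frac{\card{K_{j-1}}}{c_{j-1}}\ge\frac{n_{j-1}}{c_{j-1}}+\frac{\card{K_j}}{c_j}\qquad\text{for } j\in[h].
\]
We add these inequalities and use $\card{K_0}=c_0=1$ and $\card{K_h}=n_h$. This gives $\sum_jn_j/c_j\le1$.

In the case of equality, Theorem~\ref{thm:shadow} is tight for $K_h\subseteq\A$. So $\A$ contains all faces with $h$ vertices. Every smaller face lies in one of them, hence $n_j=0$ for $j<h$ and $n_h=c_h$. The converse is obvious.
\end{proof}

\begin{remark}
A neighborly simplicial $d$-polytope with $k$ vertices has the face numbers $c_j(k,d)$. For such a polytope, Theorem~\ref{thm:shadow} says that the poset of proper faces has the normalized matching property. Theorem~\ref{thm:lym} says that each of its largest antichains consists of all faces of one dimension.
\end{remark}

\section{The Number of Irreducible Infeasible Subsystems}
\label{sec:count}

We can now answer the question from the introduction. The bound depends neither on the orders of the blocks nor on the number of variables.

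\begin{theorem}\label{thm:upper}
Every system $\Sigma$ with blocks $B_0,\dots,B_k$ satisfies
\begin{equation}\label{eq:main}
\sum_{I\text{ conflict}}\frac1{c_{\lambda(I)}(k,d(\Sigma))}\le1,
\end{equation}
and equality forces all conflicts to have the same level. If $d<k$ and $d(\Sigma)\le d$, in particular if $\dim S(\Sigma)\le d$, then $\Sigma$ has at most $U(k,d)$ conflicts.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lym} to the antichain of Lemma~\ref{lem:trace}. For the last claim, recall that $U(k,d)$ is nondecreasing in $d$.
\end{proof}

Each coefficient in~\eqref{eq:main} is best possible, with or without a base block.

\begin{theorem}\label{thm:sharp}
Let $0\le j\le d<k$. There are systems of each of the following two kinds whose conflicts are exactly the complements of the $j$-element sets of $\C(k,d)$, all of level $j$.
\begin{enumerate}[(a)]
\item The base block has order $k-j$, the blocks $B_1,\dots,B_k$ have order one, every IIS contains the base block, and $\dim S(\Sigma)=d(\Sigma)=d$.
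\item The base block is empty, the blocks $B_1,\dots,B_k$ have order two, and $d(\Sigma)=d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s\define k-j$ and $v_i\define(1,i,\dots,i^{s-1})^\top\in\R^s$ for $i\in[k]$. Any $s$ of these vectors are linearly independent. Let
\[
L_d\define\{(p(1),\dots,p(k)):\deg p\le d\},\qquad E\define\Big\{x\in L_d:\sum_{i=1}^kx_i=1\Big\}.
\]
Then $\dim E=d$, and the zero sets of the nonnegative vectors of $E$ are the members of $\C(k,d)$. Let $\mathcal Z$ be the family of those members that have at most $j$ elements. For each $Z\in\mathcal Z$, fix a nonnegative $x^Z\in E$ with zero set $Z$.

In both cases, we construct a system with $L=L_d$ whose block supports are the complements of the sets in $\mathcal Z$. This suffices. Indeed, the maximal sets of $\mathcal Z$ are those with $j$ elements, and any $j$ coordinate functionals are independent on $L_d$.

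(a) For $x\ge0$, the Hankel matrix $H(x)\define\sum_ix_iv_iv_i^\top$ is positive definite if and only if $x$ has at least $s$ nonzero entries. Choose $\varepsilon\in(0,1)$ with $H(x^Z)\succ\varepsilon\id$ for all $Z\in\mathcal Z$. Let $S(\Sigma)$ consist of the positive semidefinite matrices of the form
\[
X(x)\define\diag\big(H(x)-\varepsilon\id,\,x_1,\dots,x_k\big),\qquad x\in E.
\]
If $X(x)\succeq0$, then $x\ge0$ and $H(x)\succ0$, so the zero set of $x$ lies in $\mathcal Z$. Conversely, $X(x^Z)\succeq0$ for every $Z\in\mathcal Z$. Since $X(x^\emptyset)\succ0$, we have $\dim S(\Sigma)=d$ and $L=L_d$. The upper left entry of $X(x)$ is always $1-\varepsilon\ne0$. By Proposition~\ref{prop:alt}, every IIS therefore contains the base block.

(b) Let $e_s$ be the last unit vector of $\R^s$. It is not a linear combination of fewer than $s$ of the $v_i$, as one sees from the Vandermonde matrix formed by their first $s-1$ coordinates. For each $Z\in\mathcal Z$, choose $w^Z\in\R^k$ that vanishes on $Z$ and satisfies $\sum_iw_i^Zv_i=e_s$. Choose $\varepsilon>0$ with $\varepsilon\card{w_i^Z}<x_i^Z$ for all $Z\in\mathcal Z$ and $i\notin Z$. Let $S(\Sigma)$ consist of the positive semidefinite matrices $X$ with blocks
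\[
X_{B_i}=\frac12\begin{pmatrix}x_i&w_i\\w_i&x_i\end{pmatrix},
\qquad\text{where } x\in E\text{ and }\sum_{i=1}^kw_iv_i=\varepsilon e_s.
\]
Here $t(X)=x$, and $X\succeq0$ means that $\card{w_i}\le x_i$ for all $i$. As $w$ has at least $s$ nonzero entries, the zero set of $x$ then lies in $\mathcal Z$. Each $Z\in\mathcal Z$ occurs, namely for $(x,w)=(x^Z,\varepsilon w^Z)$. Finally, $t(S(\Sigma))$ contains a neighborhood of $x^\emptyset$ in $E$, so $L=L_d$.
\end{proof}

\begin{example}\label{ex:primal}
The system in part~(a) can be written down explicitly. Its variables are $Y\in\sym^s$ and $z\in L_d^\perp$, and it reads
\[
Y\succeq0,\qquad z_i+\varepsilon\tr Y-v_i^\top Yv_i-1\ge0\quad\text{for } i\in[k].
\]
Indeed, multiply these constraints by $X_0\in\sym^s$ and $x_1,\dots,x_k$ and add them. The result is the constant $-1$ if and only if $x\in E$ and $X_0=H(x)-\varepsilon\id$.

For $d=3$ and $j=2$, this system has $3k-6$ conflicts, while $k$ linear inequalities with a three-dimensional alternative polyhedron have at most $2k-4$ IISs. For $d=4$ and $j=3$, the two numbers are $k(k-3)$ and $k(k-3)/2$.
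\end{example}

\begin{remark}
A bound on the trace dimension can be read off from the data. Suppose that $B_1,\dots,B_k$ are linear inequalities, and that the variables which do not occur in the base block have a coefficient matrix of rank $u$. The space $L$ is orthogonal to the columns of this matrix, so $d(\Sigma)\le k-u-1$. Hence there are at most $U(k,k-u-1)$ conflicts, whatever the base block is. In Example~\ref{ex:primal} we have $u=k-d-1$, so this bound is attained for every $u<k$.
\end{remark}

We summarize the consequences for IISs. Let $M(k,d)$ be the maximal number of IISs of a system with $k$ blocks in total and with $\dim S(\Sigma)\le d$.

\begin{corollary}\label{cor:iis}
Let $0\le d<k$.
\begin{enumerate}[(a)]
\item Among the systems with $k$ blocks, no base block and trace dimension $d$, the maximal number of IISs is $U(k,d)$.
\item Among the systems with $k+1$ blocks and $\dim S(\Sigma)=d$, the maximal number of IISs containing a prescribed block is $U(k,d)$.
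\item If $d\le k-2$, then $U(k-1,d)\le M(k,d)\le\min\{U(k,d),\,2\,U(k-1,d)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(a) follows from Theorems~\ref{thm:upper} and~\ref{thm:sharp}(b). If the prescribed block in~(b) is infeasible, then it lies in only one IIS. Otherwise we take it as the base block and use Theorems~\ref{thm:upper} and~\ref{thm:sharp}(a). The upper bound holds for $\dim S(\Sigma)\le d$ as well.

In~(c), the lower bound follows from~(b), and $M(k,d)\le U(k,d)$ from Theorem~\ref{thm:upper}. At most $U(k-1,d)$ IISs contain the last block. The others are the IISs of the subsystem $[k-1]$, whose alternative spectrahedron embeds into $S(\Sigma)$. So there are at most $U(k-1,d)$ of these too.
\end{proof}

For fixed $d\ge2$ and $k\to\infty$, the term $r=\floor{d/2}$ dominates in~\eqref{eq:cyclic}, and we get $M(k,d)\sim U(k,d)$. Explicitly, for $e\ge1$,
\[
M(k,2e)\sim\binom e{\floor{e/2}}\frac{k^e}{e!},
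\qquad
M(k,2e+1)\sim\max_{b}\left[\binom{e+1}b+\binom eb\right]\frac{k^e}{e!}.
\]
For linear systems, the factors in front of $k^e/e!$ are $1$ and $2$.

The difference is larger if $d$ grows with $k$. The numbers $c_d(k,d)$ are at most of the order of the $k$th Fibonacci number, so a linear system has $O(1.62^k)$ IISs. Block systems, in contrast, can reach the bound $\binom k{\floor{k/2}}$ of Sperner's theorem. The transition takes place at $d=2k/3$.

\begin{corollary}\label{cor:threshold}
Fix $\eta>0$ and let $k\to\infty$. There is a constant $\kappa<2$ such that $U(k,d)=O(\kappa^k)$ for $d\le(\frac23-\eta)k$. For $(\frac23+\eta)k\le d<k$, we have $U(k,d)\sim\binom k{\floor{k/2}}$.
\end{corollary}

\begin{proof}
For $Z\subseteq[k]$, let $\varphi(Z)$ be $\card Z$ plus the number of maximal intervals of $Z$ that have odd cardinality and contain neither $1$ nor $k$. By Shephard's criterion~\cite{She}, $Z\in\C(k,d)$ if and only if $\varphi(Z)\le d$. For a uniformly random $Z$, the expectation of $\varphi(Z)$ is
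\[
\frac k2+\sum_{l\le k-2,\ l\text{ odd}}(k-l-1)\,2^{-l-2}=\frac{2k}3+O(1).
\]
Adding or deleting an element changes $\varphi$ by at most $4$. By the bounded differences inequality~\cite{McD}, a deviation of at least $\delta$ from the expectation has probability at most $2\exp(-\delta^2/(8k))$. So, for some $\kappa<2$, only $O(\kappa^k)$ sets belong to $\C(k,d)$ in the first case. In the second case, all but $O(\kappa^k)$ sets do.
\end{proof}

\section{Outlook and Open Problems}
\label{sec:open}

Corollary~\ref{cor:iis}(c) determines $M(k,d)$ within a factor of two, and asymptotically for fixed~$d$. We have not found its exact value. The system of Theorem~\ref{thm:sharp}(a) spends one block on cutting off the small supports, and the system of Theorem~\ref{thm:sharp}(b) spends $j$ additional dimensions. How much of this cost is necessary?

The base block in Theorem~\ref{thm:sharp}(a) grows with $k$. It would be interesting to know whether, for fixed $d=\dim S(\Sigma)$, blocks of bounded order already give $(1-o(1))\,U(k,d)$ IISs.

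Finally, Sperner's theorem and the Upper Bound Theorem both have elementary proofs, whereas our proof of their common generalization depends on the hard Lefschetz theorem through Theorem~\ref{thm:kalai}. We do not know whether shellings suffice.

\section{Conclusions}

When linear inequalities are replaced by semidefinite blocks, the minimal infeasible subsystems are still governed by a polytope, but they correspond to an antichain of faces rather than to facets. We have proved a sharp LYM inequality for such antichains. It shows that cyclic polytopes remain extremal, with their largest face number taking the place of their number of facets.

\end{document}
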